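# Stochastic adaptive learning with committed players: a correlated equilibrium threshold in potential games and bounds in general games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logit learning with foregone payoff information when adaptive players are randomly matched with one another and with committed players, who follow the logit quantal response equilibrium near a strict Nash equilibrium. Funai (2023) shows, for two-player games and high precision, that adaptive players almost surely learn this equilibrium if their probability of meeting one another is below a certain payoff ratio. We replace the ratio with a threshold computed from correlated equilibria. In weighted potential games with any number of player types and high precision, learning succeeds almost surely below the threshold, for every matching pattern and all player-specific Robbins–Monro weights. For almost every potential the threshold is exact: above it, some matching pattern makes learning with deterministic weights fail with positive probability. For arbitrary finite games and high precision, we give a sufficient condition that is implied by Funai's. For asymptotically power-law weights, we give a still weaker condition based on coarse correlated equilibria. The exact threshold in arbitrary games remains open.

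**Keywords:** Adaptive learning; committed players; correlated equilibrium; potential games; quantal response equilibrium; stochastic approximation

**JEL classification:** C72; D83

## 1 Introduction

Many conventions are passed on by people who never reconsider them. In a firm, for instance, long-serving employees may keep to one way of working, while recruits adjust their habits to the colleagues they meet. Recruits also meet one another, so some of them may sustain a different practice among themselves. It is natural to ask (i) how much contact among recruits the convention can withstand, whoever happens to meet whom; (ii) which feature of the game determines this amount; and (iii) whether it matters that some recruits learn much faster than others.

Funai (2023) studies such a situation in finite two-player games. Committed players follow the logit quantal response equilibrium (McKelvey and Palfrey, 1995; LQRE hereafter) near a strict Nash equilibrium $s^*$. Adaptive players average realised and foregone payoffs and use the logit choice rule. Let $p_{\max}$ be the largest conditional probability with which an adaptive player meets another. The main result of that paper, its Proposition 4, gives almost sure convergence to the committed players' equilibrium when the precision is high and $p_{\max}$ is below a ratio of payoff differences. The ratio is only a sufficient bound, and it shrinks with the number of actions.

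In this paper, we find the exact bound for almost all weighted potential games. Take a correlated equilibrium other than $s^*$, and consider a player who is told to depart from $s^*$. She assigns some probability to an opponent departing as well. We call the largest such probability the *clustering* of the equilibrium, and we let $p^*$ be the smallest clustering among these equilibria.

In weighted potential games with high precision, we show that $p_{\max}<p^*$ guarantees almost sure convergence. The required precision does not depend on the population, and the players' learning weights need not be comparable. Conversely, for almost every potential and every $p>p^*$, there is a population with $p_{\max}\le p$ in which learning with deterministic weights fails with positive probability. The game may have any number of player types. The threshold can exceed what iterated elimination of actions delivers, and with many types it does so by an arbitrarily large factor.

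We then turn to games without a potential, again with high precision. An elimination condition implied by Funai's suffices for all admissible weights. If the weights are asymptotically power laws, as in stochastic fictitious play, it suffices to rule out coarse correlated equilibria with small clustering. We do not obtain the exact threshold for arbitrary games, and an example shows that it can lie below $p^*$.

Section 2 presents the model and the simplest case. Section 3 treats potential games and Section 4 general games. Section 5 reviews the literature, and Section 6 concludes. Proofs are in the appendices.

## 2 The model and the simplest case

### 2.1 Adaptive and committed players

The game has types $\tau=1,\dots,m$ with $m\ge2$, finite action sets $S_\tau$ with at least two elements, and payoffs $\pi_\tau$ on $S=\prod_\tau S_\tau$. We extend payoffs linearly to distributions and identify a profile with the point mass on it. Fix a strict Nash equilibrium $s^*$, and let

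$$d_\tau(s):=\pi_\tau(s)-\pi_\tau(s^*_\tau,s_{-\tau}),\qquad \gamma:=\min_{\tau,\ a\ne s^*_\tau}\{-d_\tau(a,s^*_{-\tau})\}>0,\qquad K:=\max_\tau|S_\tau|.$$

A *population* consists of finitely many players and a distribution $(p_g)$ over groups, where a group $g$ contains one player of each type. Each player is adaptive or committed, and $\mathcal A$ is the set of adaptive players. We assume that $p_i:=\sum_{g\ni i}p_g>0$ for $i\in\mathcal A$. Let $p_{\max}$ be the maximum over $i\in\mathcal A$ of the probability that $i$'s group contains another adaptive player, given that it contains $i$.

In each period $n$, a group is drawn independently of the past and plays the game. Adaptive player $i$ of type $\tau$ holds assessments $Q_{n,i,a}$ for $a\in S_\tau$, starting from arbitrary fixed values. She chooses $a$ with probability

$$x_{n,i,a}=\frac{e^{\sigma Q_{n,i,a}}}{\sum_b e^{\sigma Q_{n,i,b}}},$$

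where $\sigma$ is the precision. Given the history, all choices are independent. She updates every assessment by

$$Q_{n+1,i,a}=Q_{n,i,a}+\lambda_{n,i}\mathbb 1_{n,i}\big(\pi_\tau(a,s_{n,-\tau})-Q_{n,i,a}\big),$$

where $\mathbb 1_{n,i}$ indicates that she is drawn and $s_{n,-\tau}$ lists her opponents' actions. The weights $\lambda_{n,i}\in[0,1]$ may depend on the history before period $n$. They satisfy, almost surely,

$$\sum_n\lambda_{n,i}=\infty,\qquad \sum_n\lambda_{n,i}^2<\infty. \tag{1}$$

For large $\sigma$, exactly one LQRE $x^*_\sigma$ lies near $s^*$, and it tends to $s^*$ as $\sigma\to\infty$ (Lemma 2 in Appendix A). Committed players of type $\tau$ follow $x^*_{\sigma,\tau}$. We say that $x^*_\sigma$ is *transmitted* if, almost surely, every adaptive player's choice probabilities converge to her type's component of $x^*_\sigma$.

For $m=2$, this is the model of Funai (2023, Section 3.1). That paper also allows committed players to follow $x^*_\sigma$ only on average for each adaptive player. This leaves the expected increments of the assessments unchanged, so our convergence proofs cover that case too. In our notation, Funai's Proposition 4 gives transmission for large $\sigma$ if

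$$p_{\max}(K-1)\Gamma<\gamma,\qquad\text{where }\ \Gamma:=\max_{\tau,a,s_{-\tau}}\big|d_\tau(a,s_{-\tau})-d_\tau(a,s^*_{-\tau})\big|. \tag{2}$$

### 2.2 The threshold

A distribution $\mu\in\Delta(S)$ is a correlated equilibrium (Aumann, 1974) if, for all $\tau$ and $a,b\in S_\tau$,

$$\sum_{s_{-\tau}}\mu(a,s_{-\tau})\big[\pi_\tau(a,s_{-\tau})-\pi_\tau(b,s_{-\tau})\big]\ge0. \tag{3}$$

It is *strict* if the inequality is strict whenever $a$ has positive probability and $b\neq a$.

**Definition 1.** The *clustering* $c(\mu)$ of $\mu\in\Delta(S)$ is the smallest $p\ge0$ such that

$$\mu(s_\tau=a,\ s_{-\tau}\ne s^*_{-\tau})\le p\,\mu(s_\tau=a)\quad\text{for all }\tau\text{ and }a\ne s^*_\tau. \tag{4}$$

The *threshold* $p^*$ is the infimum of $c(\mu)$ over correlated equilibria $\mu\ne s^*$. If there are none, $p^*=\infty$.

Adding mass to $s^*$ affects neither (4) nor the inequalities (3) with $a\ne s^*_\tau$. Adding enough mass makes (3) hold for $a=s^*_\tau$. Together with compactness, this gives the following test for $p\in[0,1]$:

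$$p\ge p^*\iff\text{some }\mu\in\Delta(S\setminus\{s^*\})\text{ satisfies (4), and (3) for all }a\ne s^*_\tau. \tag{5}$$

For given $p$, this is a linear feasibility problem.

The simplest case is the symmetric $2\times2$ game with payoff $A>0$ at $(s,s)$, payoff $B>0$ at $(t,t)$, and zero otherwise. Let $s^*=(s,s)$. A player obeys the recommendation $t$ only if she expects $t$ with probability at least $A/(A+B)$. Masses proportional to $A$, $B$ and $B$ on $(t,t)$, $(t,s)$ and $(s,t)$ attain this value. Hence $p^*=A/(A+B)$, which is the bound in (2). In larger games the two can be far apart.

## 3 The exact threshold in potential games

The game is a weighted potential game (Monderer and Shapley, 1996) if there are $\Phi:S\to\mathbb R$ and $\omega_\tau>0$ such that $\omega_\tau d_\tau(s)=\Phi(s)-\Phi(s^*_\tau,s_{-\tau})$ for all $\tau$ and $s$. Our main result is as follows.

**Proposition 1.** *Consider a weighted potential game with a strict Nash equilibrium $s^*$, and let $p\in[0,1]$.*

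*(a) If $p<p^*$, there is $\bar\sigma$, depending only on the game, $s^*$ and $p$, with the following property. For $\sigma>\bar\sigma$, $x^*_\sigma$ is transmitted in every population with $p_{\max}\le p$, for all initial assessments and all weights satisfying (1).*

*(b) Suppose that $\Phi$ lies outside a Lebesgue null subset of $\mathbb R^S$ that depends only on $S$ and $s^*$. If $p>p^*$, there is a population with $p_{\max}\le p$ in which, for all large $\sigma$, $x^*_\sigma$ is not transmitted. This holds for all initial assessments and all deterministic weights satisfying (1).*

*Proof.* Part (a) follows from Propositions 2 and 3 below. Part (b) follows from Proposition 4 and Lemma 1. □

We make no claim at $p=p^*$. For the intermediate results, define a *population LQRE* as a profile of the adaptive players' mixed actions in which each is the logit response to the distribution of opponents' actions that she faces. The first step does not need a potential.

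**Proposition 2.** *In any finite game, let $p\in[0,1]$ with $p<p^*$. There is $\bar\sigma$, depending only on the game, $s^*$ and $p$, such that for $\sigma>\bar\sigma$ the only population LQRE of any population with $p_{\max}\le p$ is the one in which everybody follows $x^*_\sigma$.*

*Proof.* See Appendix B. □

Roughly speaking, any other rest point would generate a correlated equilibrium, with the random draw of a group acting as the correlating device. Its clustering would be at most $p_{\max}$.

**Proposition 3.** *In a weighted potential game, let $\sigma>0$ be arbitrary and let the committed players follow any fixed mixed actions. For every population and all weights satisfying (1), the adaptive players' choice probabilities converge almost surely to a single, possibly random, population LQRE.*

*Proof.* See Appendix C. □

The difficulty is that (1) places no restriction on relative speeds. A player may update only at moments when she is nearly at rest, while others are far from it. A Lyapunov function alone therefore does not show that all players come to rest together. We show that a failure to converge would produce infinitely many equilibria for some set of players, with the others held fixed. This is impossible under logit choice.

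We now turn to the converse.

**Proposition 4.** *In any finite game, let $\mu\ne s^*$ be a strict correlated equilibrium. There is a population with $p_{\max}=c(\mu)$ and at most $\sum_\tau(|S_\tau|-1)$ adaptive players in which, for all large $\sigma$, $x^*_\sigma$ is not transmitted. This holds for all initial assessments and all deterministic weights satisfying (1).*

*Proof.* See Appendix D. □

Correlated equilibria need not be strict, so it remains to close the gap between Propositions 2 and 4. Here we use the potential again.

**Lemma 1.** *There is a null set $\mathcal Z\subset\mathbb R^S$, depending only on $S$ and $s^*$, with the following property. If the game has a weighted potential $\Phi\notin\mathcal Z$ and $p^*<p\le1$, then it has a strict correlated equilibrium $\mu\ne s^*$ with $c(\mu)<p$.*

*Proof.* See Appendix E. □

## 4 General finite games

### 4.1 Arbitrary weights

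Fix $p\in[0,1]$ and put $R^0_\tau:=S_\tau$. Let

$$Y^k_\tau:=\{y\in\Delta(R^k_{-\tau}):y(s^*_{-\tau})\ge1-p\},$$

and let $R^{k+1}_\tau$ be the set of best responses in $S_\tau$ to some belief in $Y^k_\tau$. These sets decrease with $k$ and contain $s^*_\tau$. Write $R(p)=\prod_\tau R_\tau(p)$ for their limit.

**Proposition 5.** *In any finite game, if $R(p)=\{s^*\}$, then the conclusion of Proposition 1(a) holds.*

*Proof.* See Appendix F. □

This result follows familiar elimination arguments. We record it because it contains Funai's proposition and is used below. For $y\in Y^0_\tau$ and $a\ne s^*_\tau$, we have $d_\tau(a,y)\le-\gamma+p\Gamma$. Thus (2), even without the factor $K-1$, removes every other action in the first round.

By induction on $k$, every correlated equilibrium with clustering at most $p$ is supported on $R(p)$. Hence $R(p)=\{s^*\}$ implies $p<p^*$. The next two examples show that the converse fails, so Proposition 1 goes beyond elimination.

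**Example 1.** The game in Figure 1 has the potential $\pi_1(s)+\pi_2(0,s_2)$. Let $s^*=(0,0)$.

Figure 1: A potential game with a unique correlated equilibrium

| | $0$ | $b_1$ | $b_2$ | $b_1'$ | $b_2'$ |
|---|---|---|---|---|---|
| $0$ | 0, 0 | 0, −5 | 0, −5 | 0, −1 | 0, −1 |
| $a_1$ | −8, 0 | 2, 5 | −8, −5 | −1, 6 | −15, −8 |
| $a_2$ | −8, 0 | −8, −5 | 2, 5 | −15, −8 | −1, 6 |

Condition (2) requires $p_{\max}<1/40$. Elimination fails for $p\ge6/7$. Indeed, $a_1$ is a best response to $\frac17 0+\frac67b_1$, and $b_1$ is a best response to $\frac17 0+\frac12a_1+\frac5{14}a_2$. The same holds with the indices exchanged.

Now add the gains from the deviations $a_k\to0$, $b_k\to b_k'$ and $b_k'\to0$ with multipliers 8, 20 and 1. The totals in the three rows are

$$(0,80,80,1,1),\qquad(64,4,4,2,128),\qquad(64,4,4,128,2).$$

They are positive except at $s^*$, while (3) makes their expectation nonpositive. Thus $p^*=\infty$. For large $\sigma$, transmission holds in every population and for all weights satisfying (1).

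**Example 2.** Let $S_\tau=\{-1,0,1\}$ and $s^*=0$, and let all $m$ types receive $-2\sum_\tau s_\tau^2-(\sum_\tau s_\tau)^2$. Then $d_\tau(s)=-3s_\tau^2-2s_\tau\sum_{\rho\ne\tau}s_\rho$, so $R(p)=S$ whenever $p\ge3/(2(m-1))$. However,

$$\sum_\tau d_\tau(s)=-\sum_\tau s_\tau^2-2\Big(\sum_\tau s_\tau\Big)^2<0\quad\text{for }s\ne s^*.$$

Hence $p^*=\infty$ for every $m$, while the range covered by elimination shrinks to zero as $m$ grows.

### 4.2 Power-law weights

We call the weights *asymptotically power laws* if, for each $i$, there is $\theta_i\in(1/2,1]$ such that $n^{\theta_i}\lambda_{n,i}$ converges almost surely to a positive constant. This includes $\lambda_{n,i}=1/(n+1)$ and averaging over a player's own matches. Different players may have different exponents.

A distribution $\mu$ is a coarse correlated equilibrium (Moulin and Vial, 1978) if $\sum_s\mu(s)[\pi_\tau(s)-\pi_\tau(b,s_{-\tau})]\ge0$ for all $\tau$ and $b$.

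**Proposition 6.** *In any finite game, suppose that $s^*$ is the only coarse correlated equilibrium that is supported on $R(p)$ and has clustering at most $p$. For each population with $p_{\max}\le p$, there is $\bar\sigma$, which may depend on the population, such that $x^*_\sigma$ is transmitted for $\sigma>\bar\sigma$, for all initial assessments and all weights that are asymptotically power laws.*

*Proof.* See Appendix G. □

For these weights, the absence of other coarse correlated equilibria with clustering at most $p$ is thus sufficient for transmission in all populations with $p_{\max}\le p$. By Proposition 4, the absence of other strict correlated equilibria with such clustering is necessary.

In a two-player zero-sum game, $d_1(s)+d_2(s)=\pi_1(s_1,s_2^*)-\pi_1(s_1^*,s_2)<0$ for $s\ne s^*$. Proposition 6 then applies with $p=1$.

**Example 3.** Consider the zero-sum game in Figure 2, with $H>1$ and $s^*=(0,0)$.

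Figure 2: The row player's payoffs in a zero-sum game

| | $0$ | $b_1$ | $b_2$ |
|---|---|---|---|
| $0$ | $0$ | $1$ | $1$ |
| $a_1$ | $-1$ | $H$ | $-H$ |
| $a_2$ | $-1$ | $-H$ | $H$ |

Condition (2) requires $p_{\max}<1/(2H)$, and Proposition 5 requires $p<1/H$. Proposition 6 places no restriction on $p$, and $p^*=\infty$.

However, Appendix H shows that for every $p\in(1/H,1]$, transmission fails with $p_{\max}=p$ for some weights satisfying (1). Hence we can drop neither the potential from Proposition 1(a) nor the restriction on weights from Proposition 6.

## 5 Literature Review

The closest work is Funai (2023), whose model we use and whose Proposition 4 we strengthen. That paper also gives a condition for adaptive players to settle on a second pure equilibrium with positive probability. Our Proposition 4 uses correlated equilibria instead, so that players of the same type may settle on different actions. Sandholm (2012) studies committed agents under imitative dynamics.

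Mailath, Samuelson and Shaked (1997) show that equilibria of local interaction games correspond to correlated equilibria. The aggregation in Appendix B and the population in Appendix D use their idea. We add the clustering constraint, the uniform treatment of logit noise, and the dynamic analysis. To our knowledge, the resulting threshold is new. In a related static problem, Kajii and Morris (1997) show that a unique correlated equilibrium is robust to incomplete information. The reading of dual multipliers as Markov chains in Appendix E comes from Myerson (1997).

Hofbauer and Sandholm (2002) prove that stochastic fictitious play with common weights approaches the set of rest points in potential games. We use their perturbed potential as a Lyapunov function. Swenson and Poor (2019) obtain convergence near a pure equilibrium in almost all two-action potential games. Proposition 3 requires neither genericity nor any relation among the players' weights. Wang (2026) gives sharp spectral bounds for affine logit systems, but these bound the precision from above, whereas we need it to be large.

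The finiteness step in Appendix C is a direct application of Ax (1971), and we claim no priority for it. Satpathy (2026) proves finiteness at every precision in a related single-agent logit model. A first-exit argument resembling our Step 3 is used for regret matching in [22].

Proposition 5 combines the elimination argument of Milgrom and Roberts (1991) with iterated $p$-best responses, as in Tercieux (2006) and Oyama, Sandholm and Tercieux (2015). Proposition 6 adapts the no-regret property of smooth fictitious play (Fudenberg and Levine, 1995) to players on different time scales. Its hypothesis is related to variational stability (Mertikopoulos and Zhou, 2019). Our treatment of the noise follows Tsitsiklis (1994).

## 6 Conclusion

We have asked how often adaptive players can meet one another and still be sure to adopt the committed players' equilibrium when the precision is high. For almost every weighted potential game, the critical probability is the smallest clustering of another correlated equilibrium. Below it, neither the matching pattern nor the relative speeds of learning matter.

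Without a potential, relative speeds can matter, and we have only bounds. The exact threshold for such games remains open. Our results also assume that players observe all foregone payoffs.

## Appendix A Preliminaries

Norms are maximum norms, and distances between distributions are in total variation. Let

$$L:=\max_{\tau,a,b,s_{-\tau}}|\pi_\tau(a,s_{-\tau})-\pi_\tau(b,s_{-\tau})|,\qquad\Lambda:=2(m-1)L.$$

For adaptive player $i$ of type $\tau$, let $D_{n,i}$ be the vector of differences $Q_{n,i,a}-Q_{n,i,s^*_\tau}$ for $a\ne s^*_\tau$. When convenient, we append a zero coordinate for $s^*_\tau$. Given mixed actions $x$ of all players, put

$$y_i(x):=\sum_{g\ni i}\frac{p_g}{p_i}\bigotimes_{j\in g\setminus\{i\}}x_j,\qquad u_{i,a}(x):=d_\tau(a,y_i(x)).$$

Since the distance between product distributions is at most the sum of the distances between their factors, we have the following bound.

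**(A1)** If each player's mixed action changes by at most $\eta$, then each $u_{i,a}-u_{i,b}$, and in particular each $u_{i,a}$, changes by at most $\Lambda\eta$.

Let $x(D)$ consist of the logit choices of the adaptive players and the fixed mixed actions of the committed players. Put $G(D):=u(x(D))$ and $h(D):=G(D)-D$. The zeros of $h$ correspond to the population LQREs.

With $\alpha_{n,i}:=p_i\lambda_{n,i}$, the updating rule becomes

$$D_{n+1,i}=D_{n,i}+\alpha_{n,i}\big(h_i(D_n)+M_{n,i}\big),$$

where $M_{n,i}$ has mean zero given the history before period $n$. We have $\|D_n\|\le\max\{\|D_0\|,L\}$, so $M_{n,i}$ is bounded. By (1) and martingale convergence, $\sum_n\alpha_{n,i}M_{n,i}$ converges almost surely. This remains true if the terms are multiplied by bounded factors determined before period $n$. In particular,

$$\zeta_N:=2\max_i\sup_{n\ge N}\Big\|\sum_{k=N}^n\alpha_{k,i}M_{k,i}\Big\|\to0\quad\text{almost surely}.$$

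**(A2)** For $n\ge N$, $D_{n,i}$ is within $\zeta_N$ of a convex combination of $D_{N,i}$ and the vectors $G_i(D_k)$, $N\le k<n$. The coefficient of $D_{N,i}$ is $\prod_{k=N}^{n-1}(1-\alpha_{k,i})$, which tends to zero as $n\to\infty$.

To see this, drop the index $i$ and define $w_N=0$ and $w_{n+1}=(1-\alpha_n)w_n+\alpha_nM_n$. Then $D_n-w_n$ is the stated combination. With $Z_n=\sum_{k=N}^{n-1}\alpha_kM_k$, we have

$$w_{n+1}-Z_{n+1}=(1-\alpha_n)(w_n-Z_n)-\alpha_nZ_n.$$

Hence $\|w_n\|\le2\sup_k\|Z_k\|\le\zeta_N$. Letting $n\to\infty$ and then $N\to\infty$ in (A2) gives the following.

**(A3)** Almost surely, if $G_i(D_n)$ eventually stays in a closed convex set, then the distance from $D_{n,i}$ to that set tends to zero.

Let $\mathcal B:=\{D:D_{i,a}\le-\gamma/4\text{ for all }i\text{ and }a\ne s^*_\tau\}$ and $\eta_\sigma:=Ke^{-\sigma\gamma/4}$.

**Lemma 2.** *There is $\sigma_0$, depending only on the game and $s^*$, such that the following hold for $\sigma>\sigma_0$.*

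*(a) Exactly one LQRE $x^*_\sigma$ satisfies $d_\tau(a,x^*_{\sigma,-\tau})\le-\gamma/4$ for all $\tau$ and $a\ne s^*_\tau$. Each of its components is within $\eta_\sigma$ of $s^*_\tau$.*

*(b) In any population, $D^*_i:=d_\tau(\cdot,x^*_{\sigma,-\tau})$ defines the only zero of $h$ in $\mathcal B$.*

*(c) Almost surely, if all coordinates of $D_n$ are at most $-\gamma/2$ for infinitely many $n$, then $D_n\to D^*$.*

*Proof.* On $\mathcal B$, each logit choice is within $\eta_\sigma$ of $s^*_\tau$. Its derivative in direction $\xi$ has coordinates $\sigma x_a(\xi_a-x\cdot\xi)$, where $\xi_{s^*_\tau}=0$. Their absolute values sum to at most $2\sigma\eta_\sigma\|\xi\|$.

Choose $\sigma_0$ so that $\Lambda\eta_\sigma\le\gamma/4$ and $\Lambda\sigma\eta_\sigma\le1/2$ for $\sigma>\sigma_0$. Suppose that any committed players are within $\eta_\sigma$ of $s^*_\tau$. By (A1), on $\mathcal B$ all coordinates of $G$ are at most $-3\gamma/4$, and $G$ has Lipschitz constant at most $1/2$. Banach's theorem, applied to a single group of adaptive players, gives (a). Applied to a general population, it gives (b).

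For (c), take $N$ such that $D_N\le-\gamma/2$ coordinatewise and $\zeta_N\le\gamma/4$. By (A2) and induction, $D_n\in\mathcal B$ for all $n\ge N$. Let $\ell=\limsup\|D_n-D^*\|$. The Lipschitz bound and (A3) give $\ell\le\ell/2$, so $\ell=0$. □

## Appendix B Proof of Proposition 2

Let $\mathcal P$ be the nonempty polytope of distributions on $S\setminus\{s^*\}$ that satisfy (4). Define

$$V(\mu):=\max_{\tau,\ a\ne s^*_\tau,\ b}\ \sum_{s_{-\tau}}\mu(a,s_{-\tau})\big[\pi_\tau(b,s_{-\tau})-\pi_\tau(a,s_{-\tau})\big].$$

By (5), $\kappa:=\min_{\mathcal P}V>0$. Put $\eta:=\min\{\kappa,\gamma\}/(2\Lambda)$. Take $\sigma>\sigma_0$ so large that $\eta_\sigma\le\eta$ and $1/(\sigma\eta)<\kappa/2$. These choices do not involve the population.

Let $h(D)=0$ and $x=x(D)$. Let $U_\tau$ be the set of adaptive players of type $\tau$ with $x_{i,s^*_\tau}<1-\eta$, and suppose that $U=\bigcup_\tau U_\tau$ is nonempty. Define $\tilde x$ by keeping $x_i$ for $i\in U$ and letting everybody else play $s^*$. This changes each mixed action by at most $\eta$. Put

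$$\tilde\mu:=\sum_gp_g\bigotimes_{j\in g}\tilde x_j,\qquad z:=\tilde\mu(S\setminus\{s^*\})>0.$$

For $a\ne s^*_\tau$,

$$\tilde\mu(a,\cdot)=\sum_{i\in U_\tau}p_ix_{i,a}\,y_i(\tilde x).$$

Each $y_i(\tilde x)$ gives probability at least $1-p$ to $s^*_{-\tau}$, so $\tilde\mu$ satisfies (4). Moreover,

$$z\ge\sum_{i\in U_\tau}p_i(1-x_{i,s^*_\tau})\ge\eta\sum_{i\in U_\tau}p_i.$$

Since $h(D)=0$, we have $u_{i,b}(x)-u_{i,a}(x)=\sigma^{-1}\log(x_{i,b}/x_{i,a})$. Using (A1) and $t\log(1/t)\le1$, we obtain

$$\sum_{i\in U_\tau}p_ix_{i,a}\big[u_{i,b}(\tilde x)-u_{i,a}(\tilde x)\big]\le\sum_{i\in U_\tau}p_i\Big(\frac1\sigma+\Lambda\eta\,x_{i,a}\Big)\le z\Big(\frac1{\sigma\eta}+\Lambda\eta\Big)<z\kappa.$$

Thus $\tilde\mu$, conditioned on $S\setminus\{s^*\}$, lies in $\mathcal P$ and has $V<\kappa$. This is a contradiction, so $U$ is empty.

By (A1), every coordinate of $D=G(D)$ is then at most $-\gamma+\Lambda\eta\le-\gamma/2$. Lemma 2(b) gives $D=D^*$. □

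## Appendix C Proof of Proposition 3

**Step 1: a Lyapunov inequality.** Write $\omega_i$ for the constant $\omega_\tau$ of $i$'s type and $\mathcal H$ for entropy. With $x=x(D)$, define

$$W(D):=\sum_gp_g\Phi\big((x_j)_{j\in g}\big)+\frac1\sigma\sum_{i\in\mathcal A}p_i\omega_i\mathcal H(x_i).$$

In the coordinates $x_{i,a}$ with $a\ne s^*_\tau$, the partial derivative of the right-hand side is $p_i\omega_ih_{i,a}(D)$. The Jacobian of these coordinates with respect to $D_i$ is $\sigma(\operatorname{diag}(x_i)-x_ix_i^\top)$. It is positive definite because all actions, including $s^*_\tau$, have positive probability.

Hence $\nabla_iW\cdot h_i\ge\beta\|h_i\|^2$ for some $\beta>0$ on the compact box containing the process. By Taylor's theorem, for some constant $C$,

$$W(D_{n+1})-W(D_n)\ge\sum_i\Big(\beta\alpha_{n,i}\|h_i(D_n)\|^2+\alpha_{n,i}\nabla_iW(D_n)\cdot M_{n,i}-C\alpha_{n,i}^2\Big).$$

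The function $W$ is bounded, and the sums over $n$ of the last two terms converge. Therefore, almost surely,

$$\sum_n\alpha_{n,i}\|h_i(D_n)\|^2<\infty\quad\text{for every }i. \tag{6}$$

**Step 2: finiteness.** Fix a nonempty set $I\subseteq\mathcal A$ and the coordinates $D_{-I}$. We claim that the system $h_i(D)=0$, $i\in I$, has finitely many solutions $D_I$. We use two known results.

- A compact real analytic set is a finite union of connected analytic submanifolds (Bierstone and Milman, 1988, Section 2). If it is infinite, it therefore contains a nonconstant analytic curve.
- If $r\ge1$ and $z_1,\dots,z_r\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(z_1,\dots,z_r,e^{z_1},\dots,e^{z_r})$ has transcendence degree at least $r+1$ over $\mathbb C$ (Ax, 1971, Theorem 3).

The solution set is analytic, and it is compact because $\|G\|\le L$. Suppose it contains a nonconstant analytic curve $D_I(t)$. Index the scalar coordinates by $k$ and put $z_k(t):=\sigma(D_k(t)-D_k(0))$. Relabel so that $z_1,\dots,z_r$ is a maximal subfamily that is linearly independent over $\mathbb Q$. Then $r\ge1$.

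Every $z_k$ is a rational linear combination of this subfamily, so every $e^{z_k}$ is algebraic over $\mathbb C(e^{z_1},\dots,e^{z_r})$. The equations $D_I=G_I(D)$ express every $z_k$ as a rational function of these exponentials, with a denominator that is nonzero at $t=0$. The transcendence degree in Ax's theorem is thus at most $r$. This contradiction proves the claim.

**Step 3: convergence.** Fix a path on which (1) and (6) hold and $\zeta_N\to0$. On this path $D_{n+1}-D_n\to0$. For a point $q$, let $I(q):=\{i:h_i(q)=0\}$. Among the limit points of $(D_n)$, choose $q$ for which $I:=I(q)$ has the fewest elements.

Suppose that there is another limit point. By continuity and Step 2, there is a closed ball of radius $\rho>0$ around $q$ with three properties:

- (i) some limit point lies outside the ball;
- (ii) for some $\delta>0$, $\|h_j\|\ge\delta$ on the ball for all $j\notin I$;
- (iii) $q$ is the only point $D$ of the ball with $D_{-I}=q_{-I}$ and $h_i(D)=0$ for all $i\in I$.

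If $I$ is empty, (iii) is automatic.

Take periods $n_k\to\infty$ with $D_{n_k}\to q$. Let $n_k'$ be the first later period in which the process is outside the ball, which exists by (i). Along a subsequence, $D_{n'_k}$ converges to a limit point $q'$ with $\|q'-q\|=\rho$. For $j\notin I$, (ii) and (6) give

$$\|D_{n_k',j}-D_{n_k,j}\|\le\frac1\delta\sum_{n\ge n_k}\alpha_{n,j}\|h_j(D_n)\|^2+\zeta_{n_k}\to0.$$

Hence $q'_{-I}=q_{-I}$. By (ii), $I(q')\subseteq I$, and the choice of $q$ forces $I(q')=I$. This contradicts (iii).

Thus $D_n\to q$. Since $\sum_n\alpha_{n,i}=\infty$, (6) gives $h_i(q)=0$ for every $i$. □

## Appendix D Proof of Proposition 4

For each type $\tau$, introduce one committed player, labelled $(\tau,s^*_\tau)$. Introduce an adaptive player $(\tau,a)$ for each $a\ne s^*_\tau$ with $\mu(s_\tau=a)>0$. Draw the group $((\tau,s_\tau))_\tau$ with probability $\mu(s)$. Then $p_{\max}=c(\mu)$.

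For $i=(\tau,a)$, let $D^\circ_i:=d_\tau(\cdot,\mu(\cdot\mid a))$. By strictness, there is $\varepsilon>0$ such that $D^\circ_{i,a}\ge D^\circ_{i,b}+5\varepsilon$ for all such $i$ and all $b\ne a$.

If $\|D-D^\circ\|\le2\varepsilon$, each adaptive player is within $Ke^{-\sigma\varepsilon}$ of the action in her label. For large $\sigma$, (A1) then gives $\|G(D)-D^\circ\|\le\varepsilon$. By (A2) and induction,

$$\|D_N-D^\circ\|\le\varepsilon\ \text{ and }\ \zeta_N\le\varepsilon\quad\Longrightarrow\quad\|D_n-D^\circ\|\le2\varepsilon\ \text{ for all }n\ge N.$$

In that event, the process does not converge to $x^*_\sigma$. It remains to show that the event has positive probability.

The weights are deterministic and square summable. By Doob's inequality, for all large $N$ we have $\zeta_N\le\varepsilon$ with probability at least $1/2$, conditional on any history before $N$.

Next, consider the auxiliary process in which every player always uses the action in her label. There $G$ is replaced by the constant $D^\circ$, so (A3) gives $D_n\to D^\circ$ almost surely. For all large $N$, some history of length $N$ with positive probability therefore ends with $\|D_N-D^\circ\|\le\varepsilon$. This history also has positive probability in the actual process, where every action has positive probability. □

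## Appendix E Proof of Lemma 1

The correlated equilibria depend only on $\Phi$, so we may take every payoff function to be $\Phi$. Call $\Phi$ *nondegenerate* if, for all $\tau$ and $a$, every square submatrix of

$$\big(\Phi(b,s_{-\tau})-\Phi(a,s_{-\tau})\big)_{b\ne a,\ s_{-\tau}}$$

is nonsingular. The nondegenerate potentials form an open set with null complement.

For rational $r\in(0,1]$, let $\mathcal S_r$ be the set of potentials having a strict correlated equilibrium $\mu\ne s^*$ with $c(\mu)<r$. By the Tarski–Seidenberg theorem, $\mathcal S_r$ is semialgebraic, so its boundary is null. Let $\mathcal Z$ be the union of these boundaries and the set of degenerate potentials.

Choose a rational $r$ with $p^*<r\le p$. It suffices to show that a nondegenerate $\Phi$ with $p^*<r$ lies in the closure of $\mathcal S_r$.

Take a correlated equilibrium $\mu\ne s^*$ with $c(\mu)<r$, support $T$ and marginals $\mu_\tau$. Call two distinct actions $a,b$ of one type *twins* if both have positive probability and $\mu(\cdot\mid a)=\mu(\cdot\mid b)$.

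**Step 1: removing all ties except those between twins.** Define

$$\Psi(s):=\log\mu(s)-\sum_\tau\log\mu_\tau(s_\tau)\quad\text{for }s\in T,$$

and $\Psi(s):=-J$ elsewhere. For $\mu_\tau(a)>0$ and $b\ne a$, consider the expectation of $\Psi(a,\cdot)-\Psi(b,\cdot)$ under $\mu(\cdot\mid a)$.

If $(b,s_{-\tau})\in T$ whenever $(a,s_{-\tau})\in T$, this expectation is the relative entropy of $\mu(\cdot\mid a)$ with respect to $\mu(\cdot\mid b)$. It is then positive unless $a$ and $b$ are twins, in which case it is zero. In all other cases, it is positive once $J$ is large. Fix such a $J$.

For small $\varepsilon>0$, $\Phi':=\Phi+\varepsilon\Psi$ is nondegenerate and has $\mu$ as a correlated equilibrium. The inequalities (3) with $\mu_\tau(a)>0$ and $b\neq a$ are strict, except between twins, where they are equalities. We show that $\Phi'\in\mathcal S_r$. This is immediate if there are no twins.

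**Step 2: separating twins.** We look for $\xi\in\mathbb R^S$, vanishing outside $T$, such that

$$\sum_{s_{-\tau}}\xi(a,s_{-\tau})\big[\Phi'(a,s_{-\tau})-\Phi'(b,s_{-\tau})\big]>0$$

for every ordered pair of twins. Adding a small multiple of $\xi$ to $\mu$ and normalising then gives a strict correlated equilibrium with support $T$ and clustering below $r$.

Suppose that no such $\xi$ exists. By Gordan's theorem of the alternative, there are numbers $\ell_\tau(a,b)\ge0$ on pairs of twins, not all zero, such that $\sum_\tau\mathcal L_\tau\Phi'=0$ on $T$. Here

$$(\mathcal L_\tau\phi)(s):=\sum_b\ell_\tau(s_\tau,b)\big[\phi(b,s_{-\tau})-\phi(s)\big].$$

Replacing an action by a twin preserves $T$. Thus the $\mathcal L_\tau$ generate continuous-time Markov chains on $T$. They commute because they act on different coordinates. The limits $\Pi_\tau:=\lim_{t\to\infty}e^{t\mathcal L_\tau}$ exist and satisfy $\mathcal L_\tau\Pi_\tau=0$.

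On $T$, we have $\Phi'=\prod_\tau e^{t\mathcal L_\tau}\Phi'$ for all $t$, and hence $\Phi'=\prod_\tau\Pi_\tau\Phi'$. It follows that $\mathcal L_\tau\Phi'=0$ for each $\tau$ separately.

Choose $\tau$ and $a$ with $\ell_\tau(a,\cdot)\ne0$. Form the matrix with entries $\Phi'(b,s_{-\tau})-\Phi'(a,s_{-\tau})$, where $b$ ranges over the twins of $a$ and $s_{-\tau}$ over the support of $\mu(\cdot\mid a)$. Its rows are dependent because $\mathcal L_\tau\Phi'=0$. Its columns are dependent because (3) holds with equality between twins. It therefore does not have full rank, which contradicts nondegeneracy.

Thus $\Phi'\in\mathcal S_r$. Letting $\varepsilon\to0$ completes the proof. □

## Appendix F Proof of Proposition 5

**Lemma 3.** *For each $\eta>0$ there is $\bar\sigma$, depending only on the game, $s^*$, $p$ and $\eta$, with the following property. If $\sigma>\bar\sigma$, $p_{\max}\le p$ and (1) holds, then almost surely, for all large $n$, each adaptive player puts probability at most $\eta$ outside $R_\tau(p)$.*

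*Proof.* There are finitely many distinct rounds of elimination. By compactness, there is $\beta>0$ such that

$$\max_bd_\tau(b,y)-d_\tau(a,y)\ge\beta\quad\text{for all }k,\ \tau,\ a\notin R^{k+1}_\tau\text{ and }y\in Y^k_\tau.$$

We may assume that $\Lambda\eta\le\beta/8$. Take $\sigma>\sigma_0$ with $\eta_\sigma\le\eta$ and $Ke^{-\sigma\beta/2}\le\eta$.

We prove the assertion for $R^k$ by induction, the case $k=0$ being trivial. Suppose that it holds for $k$. Move each adaptive player's probability outside $R^k_\tau$ to $s^*_\tau$, and let the committed players use $s^*$. For large $n$, this changes each mixed action by at most $\eta$, and the resulting belief $y_i$ lies in $Y^k_\tau$.

By (A1), $G_i(D_n)$ is then within $\beta/8$ of the compact convex set $\{d_\tau(\cdot,y):y\in Y^k_\tau\}$. By (A3), $D_{n,i}$ is eventually within $\beta/4$ of this set. Every action outside $R^{k+1}_\tau$ then trails the highest assessment by at least $\beta/2$. Such actions have total probability at most $Ke^{-\sigma\beta/2}\le\eta$. □

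If $R(p)=\{s^*\}$, apply Lemma 3 with $\eta=\gamma/(4\Lambda)$. Eventually every coordinate of $G(D_n)$ is at most $-3\gamma/4$. By (A3), eventually every coordinate of $D_n$ is at most $-\gamma/2$. Lemma 2(c) gives the result. □

## Appendix G Proof of Proposition 6

For a bounded sequence $(z_n)$, write

$$\langle z_n\rangle_N:=\frac{\sum_{n=1}^Nz_n/n}{\sum_{n=1}^N1/n}.$$

**Step 1: an averaging identity.** Let $\psi$ be a function with a Lipschitz gradient. Then

$$\psi(D_{n+1,i})-\psi(D_{n,i})=\alpha_{n,i}\nabla\psi(D_{n,i})\cdot\big(h_i(D_n)+M_{n,i}\big)+O(\alpha_{n,i}^2).$$

Multiply by the nonincreasing factor $n^{\theta_i-1}\le1$ and sum over $n\ge1$. The partial sums on the left are bounded, by summation by parts. The noise and remainder series converge. Since $n^{\theta_i-1}\alpha_{n,i}$ is asymptotic to a positive multiple of $1/n$, we obtain, almost surely,

$$\big\langle\nabla\psi(D_{n,i})\cdot h_i(D_n)\big\rangle_N\to0. \tag{7}$$

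**Step 2: departures from $s^*$ are rare on average.** Take $\psi(D_i)=\sigma^{-1}\log(1+\sum_{a\ne s^*_\tau}e^{\sigma D_{i,a}})$, whose gradient consists of the probabilities $x_{i,a}$. Since $D_{i,a}\ge\sigma^{-1}\log x_{i,a}$, we have $x_i\cdot D_i\ge-K/\sigma$. Hence (7) gives

$$\liminf_N\big\langle x_{n,i}\cdot u_i(x_n)\big\rangle_N\ge-K/\sigma.$$

Fix $\eta>0$, and take $\sigma$ large enough for Lemma 3 and for $\eta_\sigma\le\eta$. Obtain $\tilde x_n$ from $x_n$ by moving all probability outside $R_\tau(p)$ to $s^*_\tau$ and letting the committed players use $s^*$. Put $\mu_n:=\sum_gp_g\bigotimes_{j\in g}\tilde x_{n,j}$. As in Appendix B, $\mu_n$ lies in the polytope $\mathcal P'$ of distributions on $R(p)$ that satisfy (4). Also,

$$d_\tau(\mu_n)=\sum_{i\in\mathcal A\text{ of type }\tau}p_i\,\tilde x_{n,i}\cdot u_i(\tilde x_n).$$

For large $n$, replacing $\tilde x_n$ by $x_n$ changes each scalar product by at most $2\Lambda\eta$. Every limit point $\mu\in\mathcal P'$ of $\langle\mu_n\rangle_N$ therefore satisfies

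$$d_\tau(\mu)\ge-K/\sigma-2\Lambda\eta\quad\text{for all }\tau.$$

Suppose that some $\nu\in\mathcal P'$ other than $s^*$ had $d_\tau(\nu)\ge0$ for all $\tau$. Adding enough mass to $s^*$ would turn it into a coarse correlated equilibrium that the hypothesis excludes. By compactness and $d_\tau(s^*)=0$, there is thus $\kappa>0$ such that

$$\min_\tau d_\tau(\nu)\le-\kappa\,\nu(S\setminus\{s^*\})\quad\text{for all }\nu\in\mathcal P'.$$

Let $e_n$ be the largest probability with which any player departs from $s^*$ in period $n$. For large $n$, we have $e_n\le\eta+\mu_n(S\setminus\{s^*\})/\min_{i\in\mathcal A}p_i$. Consequently,

$$\limsup_N\langle e_n\rangle_N\le\rho:=\eta+\frac{K/\sigma+2\Lambda\eta}{\kappa\min_{i\in\mathcal A}p_i}.$$

**Step 3: entering the basin of $D^*$.** For $a\ne s^*_\tau$, put $z_{n,i,a}:=\max\{D_{n,i,a}+3\gamma/4,\,0\}$, and take $\psi$ to be half the square of this function of $D_i$. By (A1), $G_{i,a}(D_n)\le-\gamma+\Lambda e_n$. Therefore

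$$\nabla\psi\cdot h_i\le\Lambda e_nz_{n,i,a}-z_{n,i,a}^2\le\tfrac12\big(\Lambda^2e_n-z_{n,i,a}^2\big).$$

By (7), $\limsup_N\langle z_{n,i,a}^2\rangle_N\le\Lambda^2\rho$.

Choose $\eta$ small and then $\sigma$ large, so that $K|\mathcal A|\Lambda^2\rho<(\gamma/4)^2$. Then $\sum_{i,a}z_{n,i,a}^2\le(\gamma/4)^2$ infinitely often. In those periods, every coordinate of $D_n$ is at most $-\gamma/2$, and Lemma 2(c) applies. □

## Appendix H Failure of transmission in Example 3

Let $1/H<p\le1$. Take one adaptive and one committed player of each type. Match the two adaptive players with probability $p/(2-p)$. Match each of them with the committed player of the other type with probability $(1-p)/(2-p)$. Then $p_{\max}=p$.

Suppose that one adaptive player uses an action other than $0$ and the committed players use $0$. The other adaptive player's vector $u_j$ is then one of

$$v^1=(pH-1,\,-pH-1),\qquad v^2=(-pH-1,\,pH-1).$$

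Put $\varepsilon:=(pH-1)/4$. If $\|D_i-v^k\|\le3\varepsilon$, then $i$'s $k$th nonzero action leads every other action by at least $\varepsilon$. For large $\sigma$, $G_j(D)$ is then within $\varepsilon$ of the corresponding vector $v^1$ or $v^2$.

Start both adaptive players at $v^1$, and divide time into blocks in which they update in turn. In block $l$, the updating player has a constant weight $\lambda^{(l)}$ for $\lceil C/\lambda^{(l)}\rceil$ periods, and the other has weight zero. Choose $C$ so large that the updating player's product $\prod(1-\alpha_{n,i})$ over each block is at most $\varepsilon/(2L)$.

Choose the positive numbers $\lambda^{(l)}$ to have a small finite sum. Then (1) holds, and the sum of the squared weights is small. Since $\zeta_N\le2\zeta_0$, Doob's inequality gives $\sup_N\zeta_N\le\varepsilon$ with probability at least $1/2$.

On this event, (A2) and induction show that each block ends with the updating player within $3\varepsilon$ of $v^1$ or $v^2$. In every period, one adaptive player thus chooses a nonzero action with probability close to one. Hence $x^*_\sigma$ is not transmitted. □

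## References

[1] Aumann, R. J., 1974. Subjectivity and correlation in randomized strategies. J. Math. Econ. 1, 67–96.

[2] Ax, J., 1971. On Schanuel's conjectures. Ann. Math. 93, 252–268.

[3] Bierstone, E., Milman, P. D., 1988. Semianalytic and subanalytic sets. Publ. Math. IHÉS 67, 5–42.

[4] Fudenberg, D., Levine, D. K., 1995. Consistency and cautious fictitious play. J. Econ. Dyn. Control 19, 1065–1089.

[5] Funai, N., 2023. Stochastic adaptive learning with committed players in games with strict Nash equilibria. Discussion Paper E-29, Faculty of Economics, Shiga University.

[6] Hofbauer, J., Sandholm, W. H., 2002. On the global convergence of stochastic fictitious play. Econometrica 70, 2265–2294.

[7] Kajii, A., Morris, S., 1997. The robustness of equilibria to incomplete information. Econometrica 65, 1283–1309.

[8] Mailath, G. J., Samuelson, L., Shaked, A., 1997. Correlated equilibria and local interactions. Econ. Theory 9, 551–556.

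[9] McKelvey, R. D., Palfrey, T. R., 1995. Quantal response equilibria for normal form games. Games Econ. Behav. 10, 6–38.

[10] Mertikopoulos, P., Zhou, Z., 2019. Learning in games with continuous action sets and unknown payoff functions. Math. Program. 173, 465–507.

[11] Milgrom, P., Roberts, J., 1991. Adaptive and sophisticated learning in normal form games. Games Econ. Behav. 3, 82–100.

[12] Monderer, D., Shapley, L. S., 1996. Potential games. Games Econ. Behav. 14, 124–143.

[13] Moulin, H., Vial, J.-P., 1978. Strategically zero-sum games. Int. J. Game Theory 7, 201–221.

[14] Myerson, R. B., 1997. Dual reduction and elementary games. Games Econ. Behav. 21, 183–202.

[15] Oyama, D., Sandholm, W. H., Tercieux, O., 2015. Sampling best response dynamics and deterministic equilibrium selection. Theor. Econ. 10, 243–281.

[16] Sandholm, W. H., 2012. Stochastic imitative game dynamics with committed agents. J. Econ. Theory 147, 2056–2071.

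[17] Satpathy, A., 2026. Coarse learning in Markov decision problems. arXiv:2612.17088.

[18] Swenson, B., Poor, H. V., 2019. Smooth fictitious play in N×2 potential games. arXiv:1912.00251.

[19] Tercieux, O., 2006. p-Best response set. J. Econ. Theory 131, 45–70.

[20] Tsitsiklis, J. N., 1994. Asynchronous stochastic approximation and Q-learning. Mach. Learn. 16, 185–202.

[21] Wang, T., 2026. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.

[22] Does regret matching converge in potential games? 2026. arXiv:2612.30801.
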